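# Reproving the SPORE-LASSO Selection Theorem Using a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear LASSO is often used to screen features before a non-linear model is fitted. Huang et al. justified this step for deterministic designs of fixed dimension. They assume standardized columns, a well-conditioned relevant block, linear coefficients bounded away from zero, irrepresentability, and small absolute correlation between the irrelevant features and the non-linear part of the response. The LASSO then selects exactly the relevant features with probability tending to one. In this paper we prove their theorem, with the same constants, by comparing values of the objective twice. Projecting a fit onto the relevant features excludes false selections, and a comparison with least squares excludes omissions. The proof uses no subgradients, optimality conditions or dual certificates, and its only probabilistic tool is Chebyshev's inequality. We also show that the absolute value in the correlation condition, which the original display leaves implicit, cannot be dropped.

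## 1 Introduction

A polynomial model in hundreds of features has too many terms to fit conveniently. The SPORE-LASSO algorithm of Huang, Jia, Yu, Chun, Maniatis and Naik [1], designed to predict program execution times, therefore runs a linear LASSO [4] first and expands only the features that survive. This is safe only if a linear method can recognize the features of a non-linear response. Theorem 3.1 of [1] gives five conditions under which it does.

Results of this type are usually proved through the Karush–Kuhn–Tucker (KKT) conditions. One introduces a subgradient of the $\ell_1$ norm, solves a block linear system for it, and recovers the support of the solution from its entries.

In this paper, we show that the subgradient is unnecessary. Given any coefficient vector, replace each irrelevant feature by its regression on the relevant ones. The penalty falls in proportion to the weight that was moved, and with high probability the loss rises by less. So a vector that uses an irrelevant feature cannot be optimal. This applies to all minimizers at once, which also reduces uniqueness to strict convexity. The resulting proof is self-contained, gives an explicit tuning parameter, and needs only centered, uncorrelated noise of bounded variance.

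**Related Work.** Selection consistency in linear models under irrepresentability is due to Meinshausen and Bühlmann [3], Zhao and Yu [10] and Wainwright [9]. Wainwright's primal-dual witness construction has become the standard technique; Lee et al. [2] give a general version. Tropp [6, Lemma 6], with a correction in [7], gives a deterministic criterion for the minimizer to be supported in a given set, valid for an arbitrary response. The deterministic facts behind our proof are thus known, and our contribution is their derivation.

Two earlier arguments are closest to ours. For noiseless basis pursuit, Tropp [5] applies the pseudoinverse of the relevant columns to a competing representation and observes that its $\ell_1$ norm shrinks. Our projection step carries that idea over to the penalized problem, where the fit changes as well. Van de Geer and Bühlmann [8, Lemmas 6.1 and 6.2] exclude false selections with the same projection, starting from the KKT equations. They exclude omissions with the standard "basic inequality", as we do. We use none of these results as a black box.

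## 2 Overview of Our Proof

Let $X\in\mathbb R^{n\times p}$ be a deterministic matrix with columns $X_j$. Let $S\subseteq\{1,\dots,p\}$ index the $s$ relevant features, and write $X=[X_S,X_{S^c}]$. The response is $Y=f(X_S)+\epsilon$, where $f$ is arbitrary. Splitting a coefficient vector as $\beta=(u,v)$ along $S$ and $S^c$, the LASSO minimizes

$$L(u,v)=\tfrac12\|Y-X_Su-X_{S^c}v\|_2^2+\lambda\|u\|_1+\lambda\|v\|_1. \tag{1}$$

The proof has three steps. First, the *noise* step shows that the least squares fit on $S$ is close to its noiseless version. Second, the *projection* step shows that every minimizer has $v=0$. Finally, the *shrinkage* step shows that the penalty is too weak to move any least squares coefficient to zero.

## 3 Feature Selection with a Non-linear Response

### 3.1 Conditions and Main Theorem

Let $X_S^+=(X_S^TX_S)^{-1}X_S^T$, so that $P=X_SX_S^+$ is the orthogonal projection onto the span of the relevant columns. Define

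$$A=X_S^+X_{S^c},\qquad b^*=X_S^+f(X_S),\qquad g^*=\tfrac1nX_{S^c}^T(I-P)f(X_S).$$

In this notation, the conditions of [1] are as follows, with constants $c,\alpha>0$ and $0<\eta<1$ independent of $n$:

1. $\|X_j\|_2^2=n$ for every $j$;
2. every eigenvalue of $\frac1nX_S^TX_S$ is at least $c$;
3. $|b_j^*|>\alpha$ for every $j\in S$;
4. $\|g^*\|_\infty<\dfrac{\eta\alpha c}{2\sqrt{s+1}}$;
5. every column of $A$ has $\ell_1$ norm at most $1-\eta$.

If $S$ or $S^c$ is empty, statements about its coordinates are vacuous and the corresponding norms are zero.

**Theorem 3.1.** *Fix $p$ and $s$, and assume Conditions 1–5. Let the $\epsilon_i$ be uncorrelated, with mean zero and variance at most $\sigma^2$. Set*

$$\lambda=\frac{n\alpha c}{\sqrt{4s+2}}.$$

*Then, with probability tending to one as $n\to\infty$, the objective (1) has a unique minimizer $\hat\beta$, and $\{j:\hat\beta_j\ne0\}=S$.*

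**Remark.** The noise assumption includes the i.i.d. Gaussian and sub-Gaussian cases of [1]. Condition 5 appears there as the equivalent bound on the absolute row sums of $A^T$. Condition 4 is printed there as an entrywise inequality without absolute values, and is explained as a requirement of weak correlation. We read it as two-sided, in line with that explanation. Section 4 shows that the theorem is false under the one-sided reading.

### 3.2 Proof of Theorem 3.1

Let $b=X_S^+Y$ and $g=\frac1nX_{S^c}^T(I-P)Y$ be the noisy versions of $b^*$ and $g^*$.

**Step 1: Noise.** Since $\operatorname{Var}(a^T\epsilon)\le\sigma^2\|a\|_2^2$ for every vector $a$, Conditions 1 and 2 give

$$\operatorname{Var}(b_j)\le\sigma^2\big[(X_S^TX_S)^{-1}\big]_{jj}\le\frac{\sigma^2}{nc},\qquad \operatorname{Var}(g_j)\le\frac{\sigma^2\|(I-P)X_j\|_2^2}{n^2}\le\frac{\sigma^2}{n}.$$

By Chebyshev's inequality, $b-b^*$ and $g-g^*$ tend to zero in probability. Because $4s<4s+2<4s+4$, Conditions 3 and 4 imply that, with probability tending to one,

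$$\min_{j\in S}|b_j|>\alpha\sqrt{\frac{4s}{4s+2}}=\frac{2\lambda\sqrt s}{nc},\qquad \|g\|_\infty<\frac{\eta\alpha c}{\sqrt{4s+2}}=\frac{\eta\lambda}{n}. \tag{2}$$

Assume (2) from now on.

**Step 2: Projection.** Given $\beta=(u,v)$, put $w=u+Av$. Since $X_SA=PX_{S^c}$,

$$Y-X\beta=(Y-X_Sw)-(I-P)X_{S^c}v.$$

Expand the squared norm, drop the square of the last term, and use $(I-P)X_S=0$ in the cross term. This gives

$$\tfrac12\|Y-X\beta\|_2^2\ \ge\ \tfrac12\|Y-X_Sw\|_2^2-n\,g^Tv.$$

Condition 5 gives $\|w\|_1\le\|u\|_1+(1-\eta)\|v\|_1$. Together, these inequalities yield

$$L(u,v)\ \ge\ L(w,0)+\big(\eta\lambda-n\|g\|_\infty\big)\|v\|_1. \tag{3}$$

By (2), the coefficient of $\|v\|_1$ is positive, so every minimizer has $v=0$. A minimizer exists because $L$ is continuous and $L\ge\lambda\|\beta\|_1$. It is unique because $L(\cdot,0)$ is strictly convex by Condition 2. Write it as $\hat\beta=(b+h,0)$.

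**Step 3: Shrinkage.** The residual $Y-X_Sb$ is orthogonal to $X_Sh$. Hence $L(b+h,0)\le L(b,0)$ is the middle inequality in

$$\tfrac{nc}{2}\|h\|_2^2\ \le\ \tfrac12\|X_Sh\|_2^2\ \le\ \lambda\big(\|b\|_1-\|b+h\|_1\big)\ \le\ \lambda\sqrt s\,\|h\|_2. \tag{4}$$

The first inequality is Condition 2, and the last follows from the triangle and Cauchy–Schwarz inequalities. By (4) and (2), every $j\in S$ satisfies $|h_j|\le\|h\|_2\le 2\lambda\sqrt s/(nc)<|b_j|$. Therefore $\hat\beta_j=b_j+h_j\neq0$. ∎

## 4 Evaluation of the Proof

We now compare the proof with existing arguments, check that it extends to growing dimensions, and justify our reading of Condition 4.

**Comparisons to Existing Proofs.** The arguments below, like ours, need a noise estimate, existence of a minimizer, and strict convexity on $S$. Beyond these, the primal-dual witness method [2, 9], reduced to what this theorem requires, has five stages:

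1. Solve an auxiliary LASSO restricted to $S$, with solution $\hat u$.
2. Use subdifferential calculus to obtain $z\in\partial\|\hat u\|_1$ with $\hat u=b-\lambda(X_S^TX_S)^{-1}z$, and bound $\hat u-b$.
3. Extend $z$ to $S^c$ as $A^Tz+ng/\lambda$, and check that these entries have absolute value below one.
4. Use sufficiency of the KKT conditions to conclude that $(\hat u,0)$ solves the full problem.
5. Use the strict bound in stage 3 to show that every other solution also vanishes on $S^c$.

In our proof, the single inequality (3) replaces stages 1, 3, 4 and 5, and the line (4) replaces stage 2.

Tropp's argument [6, 7] also begins with the restricted minimizer and its subgradient, and then examines perturbations of that point. Van de Geer and Bühlmann [8] avoid the restricted problem. They write the KKT equations of the full problem, eliminate the relevant block, pair the result with $\hat\beta_{S^c}$, and identify a Schur complement as a squared norm. Their identity amounts to a first-order condition in the direction $(Av,-v)$. Inequality (3) takes the whole step in that direction from an arbitrary point, so no characterization of minimizers is needed.

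The KKT approach remains useful for other questions, such as necessary conditions and irrepresentability for a single sign pattern [9, 10]. Theorem 3.1 involves neither.

**General Scaling.** Huang et al. mention, without a precise statement, that their result extends to growing $p$ and $s$. The same three steps give such an extension, with a weaker form of Condition 4.

**Theorem 4.1.** *Let $n$ and $p\ge s\ge1$ be arbitrary. Assume Conditions 1, 2, 3 and 5, and suppose that $\|g^*\|_\infty\le\theta\eta\alpha c/\sqrt s$ for some $0\le\theta<1$. Let the $\epsilon_i$ be independent, with $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma>0$. Set $\lambda=(1+\theta)n\alpha c/(2\sqrt s)$. Then, with probability at least*

$$1-2p\exp\left(-\frac{n(1-\theta)^2\eta^2\alpha^2c^2}{8\sigma^2s}\right),$$

*the objective (1) has a unique minimizer, its support is $S$, and its signs on $S$ are those of $b^*$.*

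**Remark.** Condition 4 implies the hypothesis on $g^*$ with $\theta=1/2$. With the constants held fixed, the probability tends to one whenever $n/(s\log 2p)\to\infty$. The proof appears in the supplementary material below.

**The Absolute Value in Condition 4.** Take $p=2$, $S=\{1\}$ and $n$ divisible by four. Let $X_1$ repeat the block $(\sqrt2,0,-\sqrt2,0)$, and let $X_2$ repeat $(1,-1,1,-1)$. Apply $f(x)=x-2(x^2-1)$ entrywise, and add i.i.d. Gaussian noise. Then $X^TX=nI$ and $f(X_1)=X_1-2X_2$, so $A=0$, $b^*=1$ and $g^*=-2$.

With $c=1$ and $\alpha=\eta=1/2$, Conditions 1, 2, 3 and 5 hold, and so does the one-sided form of Condition 4. Appending up to three rows $(1,1)$ preserves these conditions, which defines the design for every $n\ge4$.

When four divides $n$, the objective equals $\sum_j\big[\frac n2(\beta_j-z_j)^2+\lambda|\beta_j|\big]$ up to a constant, where $z=X^TY/n$. Thus $\hat\beta_j\ne0$ exactly when $|z_j|>\lambda/n$. Since $z\to(1,-2)$ in probability along these $n$, the probability that some $\lambda$ selects the first feature alone tends to zero. The one-sided condition therefore does not suffice.

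## 5 Conclusion

In this paper, we proved the selection theorem of Huang et al. under its five conditions, with Condition 4 in the two-sided form that the theorem requires. After a variance bound, the proof consists of two comparisons: any vector against its projection, and the minimizer against least squares. The first gives a direct meaning to the conditions. For each unit of $\ell_1$ weight moved off the irrelevant features, irrepresentability saves at least $\eta\lambda$ in penalty, while the non-linearity and the noise together cost at most $n\|g\|_\infty$ in loss.

## Supplementary Material: Proof of Theorem 4.1

Put $\delta=(1-\theta)/2$, so that $\theta+\delta=1-\delta$ and $\lambda=(1-\delta)n\alpha c/\sqrt s$.

**Step 1: Noise.** For $a\ne0$ and $x>0$, independence and the Chernoff bound give

$$\Pr(|a^T\epsilon|\ge x)\le2\exp\left(-\frac{x^2}{2\sigma^2\|a\|_2^2}\right).$$

As computed in Section 3.2, the coordinates of $b-b^*$ have the form $a^T\epsilon$ with $\|a\|_2^2\le1/(nc)$, and those of $g-g^*$ have this form with $\|a\|_2^2\le1/n$. Conditions 1 and 2 force $c\le1$, so $\eta^2c^2/s\le c$. A union bound over the $p$ coordinates shows that

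$$\|b-b^*\|_\infty<\delta\alpha,\qquad\|g-g^*\|_\infty<\frac{\delta\eta\alpha c}{\sqrt s}$$

hold with at least the stated probability. Assume both.

**Step 2: Projection.** We have $n\|g\|_\infty<n(\theta+\delta)\eta\alpha c/\sqrt s=\eta\lambda$. This is all that Step 2 of Section 3.2 uses from (2). Hence there is a unique minimizer, of the form $\hat\beta=(b+h,0)$.

**Step 3: Shrinkage.** For $0\le t<1$, the inequality $L(b+h,0)\le L(b+th,0)$ gives

$$\tfrac12(1-t^2)\|X_Sh\|_2^2\le\lambda\big(\|b+th\|_1-\|b+h\|_1\big)\le\lambda(1-t)\sqrt s\,\|h\|_2.$$

Divide by $1-t$ and let $t\to1$. By Condition 2, $nc\|h\|_2^2\le\lambda\sqrt s\,\|h\|_2$, so $\|h\|_2\le(1-\delta)\alpha$. For every $j\in S$,

$$|\hat\beta_j-b_j^*|\le|h_j|+|b_j-b_j^*|<\alpha<|b_j^*|.$$

Thus $\hat\beta_j$ is non-zero and has the sign of $b_j^*$. ∎
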